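# Order Independence of Iterated Public Announcements: A Monotone Normal Form over K and Undecidability over Multi-Agent S5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated public announcement of $\varphi$ deletes, in every round, all states that refute $\varphi$. We call $\varphi$ *order independent* if deleting only some of them in each round, and continuing transfinitely if necessary, always leads to the same final model. Monotonicity is the standard reason for order independence, and we ask whether it is the only one. Over K it is, in the following sense: a modal formula is order independent iff every order of deletion ends in the greatest fixed point of an explicit positive modal formula, evaluated in the initial model. Moreover, order independence over K can be tested on finite models and is EXPTIME-complete. Over S5 with at least two agents, the answer is negative. There is an order-independent formula whose limit is not definable in monadic second-order logic, even on finite models. Order independence over all S5 models is $\Pi^1_1$-hard. Over finite S5 models it is undecidable once the announced formula may contain one common knowledge operator.

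## 1 Introduction

Dynamic epistemic logic describes how knowledge changes when agents receive information. Its basic action is the *public announcement* of a formula $\varphi$ (Plaza, 2007), which replaces a model $M$ by the submodel $U_\varphi(M)$ of states satisfying $\varphi$. Repeating the announcement until nothing changes gives the *limit* $U_\varphi^\infty(M)$. Van Benthem (2007) showed that solution procedures for games, such as iterated strict dominance, are limits of this kind.

A central question about any elimination procedure is whether its result depends on the order of elimination. For announcements, the standard positive answer rests on monotonicity. Yamada (2026a, Theorem 19) shows that, over K, the operator $U_\varphi$ is monotone iff $\varphi$ is equivalent to an existential formula. His Theorem 23(4) shows that existential formulas satisfy

$$(U_\psi\circ U_\varphi)^\infty=(U_\varphi\circ U_\psi)^\infty=U_{\varphi\land\psi}^\infty .$$

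Limits of existential formulas are also definable in the modal $\mu$-calculus (van Benthem, 2007). These are sufficient conditions. They do not say which announcements are order independent, or whether some monotone rule always lies behind an order-independent one.

In this paper, we study these two questions over K and over multi-agent S5. The answers are opposite (Table 1).

Over K, Theorem 11 gives five conditions equivalent to order independence of a modal formula $\varphi$. One is the validity of a single formula of public announcement logic with common knowledge. Another is that every order of deletion ends in $\nu x.\varphi^\flat$, where $\varphi^\flat$ is an explicit modal formula positive in $x$. The rule $\varphi^\flat$ is evaluated in the initial model, like the "global" notions of dominance in game theory (Apt and Zvesper, 2010). Corollary 12 shows that order independence is EXPTIME-complete. Proposition 13 extends decidability and $\mu$-calculus definability to announcements of $\mu$-calculus formulas.

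Over S5 with at least two agents, Theorem 22 gives an order-independent modal formula whose limit is not definable in monadic second-order logic (MSO) on finite models. Hence this limit is not the greatest or least fixed point of any MSO-definable monotone rule. Theorem 23 shows that order independence is $\Pi^1_1$-hard, and so is the first identity displayed above. In particular, order independence has no effective syntactic characterization up to logical equivalence. Theorem 23 uses infinite models. Theorem 25 proves undecidability on finite models for formulas with one common knowledge operator. We do not settle decidability on finite S5 models without that operator.

**Table 1.** Order independence over K and S5.

| | K | S5, at least two agents |
|---|---|---|
| Limit of an order-independent modal formula | $\nu x.\varphi^\flat$ | need not be MSO-definable |
| Deciding order independence of modal formulas | EXPTIME-complete | $\Pi^1_1$-hard |
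| The same, with common knowledge | decidable | undecidable even on finite models |

As for related work, Masuzawa and Hasebe (2011) give conditions for order independence of iterated information updates. In game theory, sufficient conditions are due to Gilboa, Kalai, and Zemel (1990), Apt (2007, 2010), and Luo, Qian, and Qu (2020). Dufwenberg and Stegeman (2002) show that order can matter in infinite games. Yamada (2026b) studies stabilization and convergence when one formula is announced in full in each round.

Non-regularity and high undecidability are known for inflationary modal fixed points and iterated relativization (Dawar, Grädel, and Kreutzer, 2004; Miller and Moss, 2005). Those arguments use the rounds of the iteration as a global clock, which is unavailable when deletions may be delayed. For cellular automata, Gács (2001) proves that independence of the update order is undecidable, using the known "marching soldiers" synchronizer with counters modulo 3. We borrow that synchronizer. The new difficulty is that a state of a Kripke model can change only once, by disappearing. The counters must therefore be built from states that are themselves synchronized, and the construction must be order independent on every model, including unintended ones.

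Section 2 gives the definitions. Sections 3 and 4 treat K and S5, respectively. Section 5 concludes with open questions.

## 2 Basic definitions

Fix a nonempty finite set $G$ of agents and a countably infinite set of proposition letters.

**Definition 1.** The language $\mathcal L$ is given by
$$\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\qquad(i\in G).$$
It is interpreted as usual in models $M=(W,\{R_i\}_{i\in G},V)$, which may be empty. The language $\mathcal L_C$ adds $C_G\varphi$, which holds at $w$ iff $\varphi$ holds at all states reachable from $w$ by a path of positive length. K is the class of all models. S5 is the class of models in which every $R_i$ is an equivalence relation.

We identify a set $S\subseteq W$ with the submodel it induces, and write $S\models\varphi$ if $\varphi$ holds at every state of that submodel. Thus $U_\varphi(M)$ is the set $[\![\varphi]\!]_M$ of states satisfying $\varphi$. The formula $\langle!\varphi\rangle\psi$ holds at $w$ iff $w\in U_\varphi(M)$ and $U_\varphi(M),w\models\psi$. For a composition $F$ of announcement operators, $F^\infty(M)$ is the fixed point reached by iterating $F$, with intersections at limit ordinals.

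**Definition 2 (Runs and order independence).** A *$\varphi$-run* on $M$ is a weakly decreasing sequence $(S_\alpha)_{\alpha\le\kappa}$ such that:

- $S_0=W$, and $S_\lambda=\bigcap_{\alpha<\lambda}S_\alpha$ at limit ordinals;
- $S_\alpha,w\models\lnot\varphi$ for every $w\in S_\alpha\setminus S_{\alpha+1}$.

We call $S_\alpha$ *stage* $\alpha$, and the passage to $S_{\alpha+1}$ *step* $\alpha$. If $S_\kappa\models\varphi$, the run is *complete* and $S_\kappa$ is an *outcome*. The formula $\varphi$ is *order independent* over a class of models if every model in the class has exactly one outcome.

Every run can be completed by iterating $U_\varphi$. In particular, $U_\varphi^\infty(M)$ is an outcome. If $\varphi$ holds throughout a generated submodel of some stage, then no continuation of the run removes a state of that submodel.

**Definition 3.** A *splitting* of $\varphi$ is a list $\varphi_1,\dots,\varphi_k$ whose conjunction is equivalent to $\varphi$. Its *limit* on $M$ is $(U_{\varphi_k}\circ\dots\circ U_{\varphi_1})^\infty(M)$.

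The limit of a splitting is an outcome of $\varphi$. So an order-independent formula can be announced in pieces, in any order, with the same limit.

For example, $p\land\Box_ip$ is not order independent. On an $i$-class consisting of a $p$-state and a $\lnot p$-state, we may remove both states or only the second. The formula $q\lor\Box_i\lnot q$ is order independent, since every complete run removes exactly the $\lnot q$-states with an $i$-successor satisfying $q$. Its limit is not monotone in the model, so it is not the limit of any existential formula.

Definition 2 makes sense for any rule that declares some elements of each set $S\subseteq W$ *removable*. Call a rule *hereditary* if, in every run starting from any subset, an element that is removable at one stage remains removable for as long as it is present. The next criterion is known (Apt, 2010, for finite games; Luo, Qian, and Qu, 2020). We include a proof.

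**Lemma 4 (Heredity).** *A hereditary rule has exactly one outcome.*

*Proof.* Let $(S_\alpha)$ and $(S'_\beta)$ be runs. We show by induction on $(\alpha,\beta)$, in the product order, that $(S_\gamma\cap S'_\beta)_{\gamma\le\alpha}$ is a run on $S'_\beta$ and that $(S_\alpha\cap S'_\delta)_{\delta\le\beta}$ is a run on $S_\alpha$.

Let $\gamma<\alpha$ and $w\in(S_\gamma\setminus S_{\gamma+1})\cap S'_\beta$. Then $w$ is removable in $S_\gamma$. By the hypothesis for $(\gamma,\beta)$ and heredity, it is removable in $S_\gamma\cap S'_\beta$. This proves the first assertion, and the second is symmetric.

If $S'_\beta$ is an outcome, every run on it is constant, so $S'_\beta\subseteq S_\alpha$. By symmetry, any two outcomes coincide. ∎

## 3 Order independence over K

Fix $\varphi\in\mathcal L$ of modal depth $d$, and letters $x,q_1,\dots,q_d$ not occurring in $\varphi$.

### 3.1 Runs on trees

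A *tree* is a model with a root from which every state is reached by exactly one agent-labelled path. We write $T_v$ for the subtree of $T$ at $v$.

**Definition 5.** A tree is

- *bad* if its root refutes $\varphi$;
- *mortal* if some run removes its root;
- *viable* if some outcome contains its root, and *doomed* otherwise.

The *rank* of a mortal tree is the least $\alpha$ such that some run removes its root at step $\alpha$. A *pruning* of $T$ is a subset that contains the root and is closed under parents. Its *frontier* consists of the states outside it whose parents are inside it. A pruning is *legal* if $T_v$ is mortal for every $v$ in its frontier.

Doomed trees are mortal. If $B$ is a legal pruning of $T$ and $v\in B$, then $B_v$ is a legal pruning of $T_v$.

**Lemma 6 (Prunings).** *Let $T$ be a tree.*

1. *$T$ is mortal iff it has a bad legal pruning. In that case the pruning can be chosen so that all subtrees at its frontier have smaller rank than $T$.*
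2. *$T$ is viable iff it has a legal pruning $F$ with $F\models\varphi$.*
3. *If a legal pruning of $T$ is mortal (respectively, viable), then so is $T$.*

*Proof.* Truth at a state depends only on the subtree at that state. Hence a run on $T$ restricts to a run on each $T_v$. So, at any stage containing the root, the part reachable from the root is a legal pruning, and its frontier states were removed at earlier steps.

Conversely, the subtrees at the frontier of a legal pruning are disjoint. We can therefore execute, one after another, runs that remove their roots. Thus the legal prunings are exactly the root-generated parts of stages of runs. The three assertions follow by stopping, completing, and concatenating runs, respectively. ∎

**Lemma 7.** *If every bad tree is doomed, then every mortal tree is doomed.*

*Proof.* Call a pruning *safe* if all subtrees at its frontier are doomed.

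*Claim: every safe pruning $A$ of a mortal tree $T$ is mortal.* We use induction on the rank of $T$. Choose a bad legal pruning $B$ as in Lemma 6(1). Then $A\cap B$ is a pruning of both $A$ and $B$.

Let $v$ be in the frontier of $A\cap B$ within $A$. Then $v$ is in the frontier of $B$, and $A_v$ is a safe pruning of $T_v$. By induction, $A_v$ is mortal. So $A\cap B$ is a legal pruning of $A$.

Let $v$ be in the frontier of $A\cap B$ within $B$. Then $v$ is in the frontier of $A$, so $T_v$ is doomed. By Lemma 6(3), $B_v$ is doomed and hence mortal. So $A\cap B$ is a legal pruning of $B$.

Since $B$ is bad, it is doomed. By Lemma 6(3), $A\cap B$ is doomed, hence mortal, and therefore $A$ is mortal. This proves the claim.

We now prove the lemma by induction on the rank of a mortal tree $T$. Choose $B$ as before. By induction, $B$ is safe. Suppose that $T$ has a legal pruning $F\models\varphi$. Then $T_v$ is viable for each $v\in F$, so $F$ avoids the frontier of $B$, and $F\subseteq B$. If $v$ is in the frontier of $F$ within $B$, then $T_v$ is mortal, and so is its safe pruning $B_v$ by the claim. Hence $F$ is a legal pruning of $B$. So $B$ is both bad and viable, a contradiction. ∎

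**Lemma 8 (Short counterexamples).** *If some tree is bad and viable, then the following formula is not valid:*
$$\langle!(\varphi\lor q_1)\rangle\cdots\langle!(\varphi\lor q_d)\rangle(\varphi\land C_G\varphi)\to\varphi.\tag{$*$}$$

*Proof.* Let $T$ be bad, with a legal pruning $F_0\models\varphi$. Given a legal pruning $F_{k-1}$, let $Z_k$ be its frontier. For each $z\in Z_k$ choose a bad legal pruning of $T_z$, and let $F_k$ be the union of $F_{k-1}$ and these prunings. Then $F_k$ is again legal.

Every state of $Z_k$ has depth at least $k$. So $F_d$ contains all states of depth at most $d$, and it is bad. In $F_k$ every state of $Z_k$ refutes $\varphi$, and removing $Z_k$ leaves $F_{k-1}$ as the part reachable from the root. Make $q_j$ false exactly on $Z_{d+1-j}$. Then $(*)$ fails at the root of $F_d$. ∎

### 3.2 The monotone normal form

Let $P$ be the set of letters in $\varphi$. A *$0$-type* is a set $A\subseteq P$. An *$(n+1)$-type* is a tuple $(A,(\Theta_i)_{i\in G})$, where $A\subseteq P$ and each $\Theta_i$ is a set of $n$-types. A state has this type if $A$ is its valuation on $P$ and $\Theta_i$ is the set of $n$-types of its $i$-successors. There are finitely many $n$-types, and the $d$-type of a state determines whether it satisfies $\varphi$.

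**Definition 9.** Let $e_A$ be the conjunction of literals describing $A\subseteq P$. For $t=(A,(\Theta_i)_{i\in G})$, put
$$e_t:=e_A\land\bigwedge_{i\in G}\Bigl(\bigwedge_{s\in\Theta_i}\Diamond_ie_s\ \land\ \Box_i\bigl(\lnot x\lor\bigvee_{s\in\Theta_i}e_s\bigr)\Bigr).$$
Let $\varphi^\flat$ be the conjunction of the formulas $\lnot e_t$, over all $d$-types $t$ that refute $\varphi$.

Informally, $e_t$ says that, up to bisimulation, type $t$ can be produced by deleting states outside $x$. This is an explicit instance of bisimulation quantification (cf. D'Agostino and Hollenberg, 2000). The formula $\varphi^\flat$ is positive in $x$, so it has a greatest fixed point $[\![\nu x.\varphi^\flat]\!]_M$ in every model. For example, $(\Diamond_i\top)^\flat$ is equivalent to $\Diamond_ix$.

For $w\in M$, let $T(w)$ be the *$\omega$-unravelling* of $M$ at $w$. Its root has the valuation of $w$. For each $v$ with $wR_iv$, the root has countably infinitely many $i$-children, each carrying a copy of $T(v)$.

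**Lemma 10.** *Let $M$ be a model and $w\in M$.*

1. *Every outcome on $M$ contains $[\![\nu x.\varphi^\flat]\!]_M$.*
2. *If $w$ lies in some outcome, then $T(w)$ is viable. If some run removes $w$, then $T(w)$ is mortal.*
3. *If $T(w)$ is not mortal, then $w\in[\![\nu x.\varphi^\flat]\!]_M$.*

*Proof.* (1) Interpret $x$ by the greatest fixed point $X$, and suppose $X\subseteq S$. By induction on $n$, a state that has $n$-type $t$ in $S$ satisfies $e_t$ in $M$. Each state of $X$ satisfies $\varphi^\flat$ in $M$, and hence satisfies $\varphi$ in $S$. By transfinite induction, no run removes a state of $X$.

(2) The projection $\pi\colon T(w)\to M$ restricts to a bounded morphism $\pi^{-1}(S)\to S$ for every $S\subseteq W$. So preimages of runs are runs, and preimages of outcomes are outcomes.

(3) Interpret $x$ by $X=\{v:T(v)\text{ is not mortal}\}$. We show by induction on $n$ that if $M,u\models e_t$ for an $n$-type $t$, then $T(u)$ has a legal pruning whose root has $n$-type $t$.

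For $n=0$, take the whole tree. Now let $t=(A,(\Theta_i)_{i\in G})$. For $uR_iv$, let $\Theta_{i,v}$ be the set of $s\in\Theta_i$ with $M,v\models e_s$. If $\Theta_{i,v}$ is empty, then $v\notin X$, and we cut off all the corresponding copies of $T(v)$. Otherwise, map these copies onto $\Theta_{i,v}$ and prune each to its assigned type, using the induction hypothesis. Since $\bigcup_v\Theta_{i,v}=\Theta_i$, the root has type $t$.

By Lemma 6(1), no state of $X$ satisfies $e_t$ for a $d$-type $t$ refuting $\varphi$. So $\varphi^\flat$ holds throughout $X$, and $X$ is contained in the greatest fixed point. ∎

**Theorem 11 (Order independence over K).** *For $\varphi\in\mathcal L$, the following are equivalent over K:*

1. *$\varphi$ is order independent.*
2. *$\varphi$ is order independent on finite models.*
3. *$(U_{\varphi_k}\circ\dots\circ U_{\varphi_1})^\infty=U_\varphi^\infty$ for every splitting $\varphi_1,\dots,\varphi_k$ of $\varphi$.*
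4. *Every outcome on every model $M$ is contained in $[\![\varphi]\!]_M$.*
5. *The formula $(*)$ is valid.*
6. *Every outcome on every model $M$ equals $[\![\nu x.\varphi^\flat]\!]_M$.*

*Proof.* Clearly (6) implies (1), and (1) implies (2), (3), and (4).

*(5) ⇒ (6).* By Lemmas 8 and 7, no viable tree is mortal. So every outcome is contained in $[\![\nu x.\varphi^\flat]\!]_M$ by Lemma 10(2) and (3). Lemma 10(1) gives the reverse inclusion.

*Each of (2), (3), and (4) implies (5).* Write $\varphi^s$ for the relativization of $\varphi$ to $s$, obtained by recursively replacing $\Box_i\chi$ with $\Box_i(s\to\chi^s)$. Put $s_0=\top$ and take fresh letters $s_1,\dots,s_d,r$. Let $\Gamma$ be the conjunction of
$$s_j\leftrightarrow\bigl(s_{j-1}\land(\varphi^{s_{j-1}}\lor q_j)\bigr)\qquad(1\le j\le d)$$
and
$$r\to\Bigl(s_d\land\varphi^{s_d}\land\bigwedge_{i\in G}\Box_i(s_d\to r)\Bigr).$$
The letter $s_j$ names the states left after $j$ announcements, and $r$ names a generated submodel of the last model throughout which $\varphi$ holds. Hence $(*)$ fails at $M,w$ iff the fresh letters can be interpreted so that $M\models\Gamma$ and $M,w\models r\land\lnot\varphi$.

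Suppose that $(*)$ is not valid. By filtration, it fails at some $M,w$ with $M$ finite. After the $d$ announcements, $\varphi$ holds throughout the submodel generated by $w$. So $w$ belongs to the limit of the splitting $\varphi\lor q_1,\dots,\varphi\lor q_d,\varphi$. But $w$ is not in $[\![\varphi]\!]_M$, and hence not in $U_\varphi^\infty(M)$. Thus (2), (3), and (4) all fail. ∎

We use two standard facts about K. Given $\Gamma,\psi\in\mathcal L$, it is decidable in exponential time whether $\psi$ is satisfiable in a model of $\Gamma$ (Blackburn, de Rijke, and Venema, 2001, Section 6.8). It is EXPTIME-hard to decide whether a formula holds throughout some nonempty model (Chen and Lin, 1994).

**Corollary 12 (Complexity).** *Order independence over K is EXPTIME-complete for $\mathcal L$.*

*Proof.* The formula $\Gamma$ above has polynomial size, which gives the upper bound.

For the lower bound, given $\chi$, put $\varphi=\chi\land p\land\Box_ip$ with $p$ fresh. If $\chi$ holds throughout no nonempty model, then all outcomes are empty, and $\varphi$ is order independent. Otherwise, take a nonempty $N\models\chi\land p$ and give some $w\in N$ a new $i$-successor refuting $p$. Removing only the new state yields the outcome $N$. It contains $w$, which initially refutes $\varphi$. So Theorem 11(4) fails. ∎

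Janin and Walukiewicz (1996) show that from an MSO sentence one can compute a $\mu$-calculus formula that holds at $M,w$ iff the sentence holds in $T(w)$. This lets us treat richer announcements.

**Proposition 13.** *For formulas of the modal $\mu$-calculus, and in particular of $\mathcal L_C$, order independence over K is decidable. If such a formula is order independent over K, its limit is definable in the $\mu$-calculus.*

*Proof.* Lemmas 6 and 10(2) use only the bisimulation invariance of $\varphi$. By Lemma 6(1), the set of $v$ with $T_v$ mortal is the least set $Y$ that contains $v$ whenever $T_v$ has a bad pruning with frontier inside $Y$. So mortality is effectively MSO-definable on trees, and so is viability by Lemma 6(2).

We can therefore compute $\mu$-calculus formulas expressing "$T(w)$ is mortal" and "$T(w)$ is viable". By Lemma 10(2), $\varphi$ is order independent iff their conjunction is unsatisfiable, which is decidable. In that case the second formula defines the limit. ∎

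## 4 Order independence over S5

Section 3 depends on the fact that a state of a tree cannot see its parent. With symmetric relations, two states can wait for each other. We first design a deletion rule on directed graphs that inspects edges in both directions, and then express it in S5.

### 4.1 A hereditary rule on graphs

A *tiling system* consists of a finite set $D$, relations $\mathsf H,\mathsf V\subseteq D^2$, and a tile $t_0\in D$. A *tiling* of a subset of $\mathbb N^2$ is a map $f$ into $D$ such that $f(k,j)\,\mathsf H\,f(k+1,j)$ and $f(k,j)\,\mathsf V\,f(k,j+1)$ wherever both sides are defined. A tiling of $\mathbb N^2$ is *recurrent* if $f(0,j)=t_0$ for infinitely many $j$. The existence of a recurrent tiling is $\Sigma^1_1$-complete (Harel, 1985).

Fix a tiling system. Add a blank tile $\ast$, and extend $\mathsf H$ and $\mathsf V$ by all pairs whose first entry is $\ast$. A tile of $D$ can still be followed only by tiles of $D$.

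**Definition 14.** In a *graph*, each node is a *cell* or a *token*, has a *colour* in $\mathbb Z_3$ and a *tile* in $D\cup\{\ast\}$, and may be *marked*. There are *child edges*, whose targets are tokens, and *right edges*, which join cells. Two nodes are *neighbours* if an edge of either kind joins them in either direction.

- A *leaf* is a token without children. A *$c$-leaf* is a leaf of colour $c$.
- A token of colour $c$ is *ripe* if all its children are $(c-1)$-leaves.
- A node has *phase* $c$ if it is a $c$-leaf, or if it has a $c$-leaf child and no $(c+2)$-leaf child.

Graphs may be infinite and may have cycles, and a node may have several parents. A node has at most one phase, and may have none. Colours and phases are always read modulo 3.

The phase is the counter of a node. It advances from $c$ to $c+1$ when the node loses its last $c$-leaf child. The rule permits this only if no neighbour is behind.

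**Definition 15 (The rule).** A node $v$ is *$c$-ready* if it has phase $c$, all its neighbours have phase $c$ or $c+1$, and the following hold.

- **(T)** If $v$ is a token, then either $v$ is ripe, or $v$ has a $(c+1)$-leaf child and a marked child (possibly the same).
- **(C)** If $v$ is a cell, then all its $c$-leaf children have the same tile $t$, and it has a $(c+1)$-leaf child whose tile $t'$ satisfies $t\,\mathsf V\,t'$. Moreover, $v$ has a right successor, and every right successor has a $(c+1)$-leaf child whose tile $t''$ satisfies $t\,\mathsf H\,t''$.
- **(M)** If $v$ is a marked cell, then it has a child with tile $t_0$ that is not a $c$-leaf.

A $c$-leaf is *removable* if all its parents are $c$-ready and, in case the leaf is marked, all its parents are ripe tokens. No other node is removable.

All these notions are evaluated in the current stage of a run. A node *acts* at a step if one of its children is removed at that step. It is then $c$-ready for its phase $c$ and loses only $c$-leaves, and we speak of a *$c$-action*. Note that leaves remain leaves and ripe tokens remain ripe. Note also that **a node cannot make a $(c+1)$-action while a neighbour has phase $c$.**

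**Lemma 16 (Phases).** *The following hold in every run.*

1. *Suppose that a token $y$ of colour $c$ is not a leaf at stage $\alpha$ and first becomes a leaf at stage $\gamma$. Then there is $\delta\in[\alpha,\gamma)$ such that $y$ acts at step $\delta$ and has phase $c-1$ throughout $[\delta,\gamma)$.*
2. *Suppose that $v$ has phase $c$ throughout a nonempty interval $[\alpha,\gamma)$, and is present at $\gamma$ without having phase $c$. Then $v$ acts in $[\alpha,\gamma)$ and has phase $c+1$ at $\gamma$.*
3. *Suppose that $v$ is $c$-ready at $\alpha$ and has phase $c$ throughout $[\alpha,\beta]$. Let $u$ be a neighbour of $v$ present at $\beta$. Then $u$ has phase $c$ or $c+1$ at each stage in $[\alpha,\beta]$ and makes only $c$-actions in $[\alpha,\beta)$. If $u$ is a $c$-leaf at $\beta$, it was one at $\alpha$.*

*Proof.* (1) The token $y$ acts in $[\alpha,\gamma)$. If it is not ripe at that step, it has a marked child by (T). This child is removed before stage $\gamma$, and $y$ is ripe at that step. In either case $y$ acts at a step $\delta\in[\alpha,\gamma)$ at which it is ripe. A ripe token of colour $c$ that is not a leaf has phase $c-1$.

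(2) Leaves keep their phase, so $v$ is not a leaf at $\alpha$. No child of $v$ is a $(c+2)$-leaf at $\gamma$. Indeed, it was not one at $\alpha$, so by (1) it would have made a $(c+1)$-action while $v$ had phase $c$. Since $v$ does not have phase $c$ at $\gamma$, it has no $c$-leaf child there. Hence it acted in $[\alpha,\gamma)$.

If $v$ was a ripe token at that action, then it has colour $c+1$ and all its children were $c$-leaves. So it is a $(c+1)$-leaf at $\gamma$. Otherwise, it had a $(c+1)$-leaf child by (T) or (C), and $c$-actions do not remove that child. In both cases $v$ has phase $c+1$ at $\gamma$.

(3) The node $u$ has phase $c$ or $c+1$ at $\alpha$, and makes no $(c+1)$-action in $[\alpha,\beta)$. By (2), its phase can change only from $c$ to $c+1$. In particular it never has phase $c-1$, so by (1) it cannot become a $c$-leaf. ∎

**Lemma 17.** *The rule is hereditary on every graph. Hence every graph has exactly one outcome.*

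*Proof.* Let $y$ be a removable $c$-leaf at $\alpha$ that is present at $\beta>\alpha$, and let $v$ be a parent of $y$. While $y$ is present, $v$ cannot have phase $c+1$. So $v$ has phase $c$ throughout $[\alpha,\beta]$ by Lemma 16(2), and Lemma 16(3) applies at every stage of this interval. In particular, all neighbours of $v$ have phase $c$ or $c+1$ at $\beta$.

The node $v$ and its right successors make only $c$-actions, so they keep their $(c+1)$-leaf children. Cells are never removed, and $v$ acquires no new $c$-leaf child. Hence (C) persists. The witness for (M) never becomes a $c$-leaf and is therefore not removed, so (M) persists. Finally, ripeness persists, and $v$ can lose a marked child only when it is ripe. So (T) and the condition on marked leaves persist. ∎

### 4.2 Runs and tilings

A *period* of a cell is a maximal interval of stages on which it has one fixed phase. By Lemma 16(2), a period that does not last to the end of the run contains an action of the cell, and is immediately followed by a period with the next phase.

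Suppose that a cell acts in a period $P$ of phase $c$. By Lemma 16(3), every child that is a $c$-leaf at some stage of $P$ is a $c$-leaf at the first action in $P$. By (C), all these children have the same tile, which we denote by $\tau(P)$.

**Lemma 18 (From runs to tilings).** *Let $1\le m\le\omega$. Suppose that a cell $v$ acts in each of the consecutive periods $P_j$ $(j<m)$ and that $\tau(P_0)\in D$. Then there is a tiling $f$ of $\{(k,j):2k+j<m\}$ with $f(0,j)=\tau(P_j)$.*

*Proof.* Let $c_j$ be the phase of $P_j$, and let $v$ act at step $\gamma_j\in P_j$. Let $u$ be a right successor of $v$, and suppose $j+1<m$.

The $(c_j+1)$-leaf child of $v$ given by (C) at $\gamma_j$ is still present when $P_{j+1}$ begins. Hence $\tau(P_j)\,\mathsf V\,\tau(P_{j+1})$.

Consider $u$ on the interval $[\gamma_j,\gamma_{j+1}]$. It starts with phase $c_j$ or $c_j+1$, and ends with phase $c_j+1$ or $c_j+2$. It can make a $(c_j+1)$-action only after $v$ has entered $P_{j+1}$, and from then on it cannot make a $(c_j+2)$-action within the interval. By Lemma 16(2), its phases form a consecutive part of the list $c_j,c_j+1,c_j+2$. So exactly one period $Q_j$ of $u$ with phase $c_j+1$ meets the interval. The stage $\gamma_j$ lies in $Q_j$ or in the period just before it, and $\gamma_{j+1}$ lies in $Q_j$ or in the period just after it.

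If $j+2<m$, it follows that $Q_{j+1}$ immediately succeeds $Q_j$, so $u$ acts in $Q_j$. The $(c_j+1)$-leaf child of $u$ given by (C) at $\gamma_j$ is present at some stage of $Q_j$. Hence $\tau(P_j)\,\mathsf H\,\tau(Q_j)$.

Put $f(1,j)=\tau(Q_j)$ for $j+2<m$, and repeat the argument with $u$ and these periods to obtain the further columns. All tiles obtained lie in $D$ because $\tau(P_0)$ does. ∎

**Lemma 19 (Recurrence).** *If a marked cell has a child with tile $t_0$ at one stage of a run and no such child at a later stage, then there is a recurrent tiling.*

*Proof.* Restrict the run to the interval between these stages, and call the cell $v$. Let $P_0$ be the period of its first action, and let $P_1,P_2,\dots$ be the finite or infinite sequence of periods that follow.

We first show that every action of $v$ occurs in some $P_j$. This is clear if the sequence is finite. Otherwise, let $\lambda$ be the supremum of these periods. Then $v$ makes actions of all three colours cofinally below $\lambda$. So no child of $v$ that is present at $\lambda$ has a constant phase on a final segment of $\lambda$. By Lemma 16(1), no such child is a leaf at $\lambda$. As long as $v$ has no leaf child it has no phase, so its children cannot act. By Lemma 16(1) again, $v$ never has a leaf child from stage $\lambda$ on, and so never acts again.

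Now suppose that a child with tile $t_0$ is removed in $P_j$, as must happen for some $j$. Then $\tau(P_j)=t_0$. At that step, (M) gives another child with tile $t_0$, which by Lemma 16(3) is not removed in $P_j$. It is therefore removed in a later period. Hence $\tau(P_j)=t_0$ for infinitely many $j$. Apply Lemma 18 with $m=\omega$, starting from the first such period. ∎

For the converse direction we use finite versions of the trees of decreasing sequences in Yamada (2026a, Theorem 24(4)). The *clock* $\mathsf T_n$ is a tree of tokens with tile $\ast$. Its root is unmarked and has *level* $n$ and colour $n\bmod3$. The children of the root are the roots of disjoint copies of $\mathsf T_0,\dots,\mathsf T_{n-1}$, and we mark the child of level $n-1$.

For a tiling $f$ of $\mathbb N^2$, the graph $Y(f)$ has unmarked cells $v_0,v_1,\dots$, with a right edge from $v_k$ to $v_{k+1}$. For each $n<\omega$, the cell $v_k$ has as a child the root of its own copy of $\mathsf T_n$. If $n\ge k$, we give that root the tile $f(k,n-k)$. The finite graph $Y_N(f)$ keeps only the cells $v_k$ with $k\le N$ and their clocks $\mathsf T_n$ with $n\le N$, and adds a right loop at $v_N$.

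For each of these graphs $Y$, let $Y^{2n}$ result from deleting all tokens of level below $n$. Let $Y^{2n+1}$ result from also deleting the marked tokens of level $n$. The *full run* removes all removable nodes at every step.

**Lemma 20 (Clocks).**

1. *The full run on $Y=Y(f)$ begins $Y^0,Y^1,Y^2,\dots$. If $f$ is recurrent, this remains true when $v_0$ is marked. The full run on $Y=Y_N(f)$ begins $Y^0,\dots,Y^{2N}$.*
2. *The full run on $\mathsf T_N$ removes the root.*
3. *Let $1\le k<l\le N-2$. Obtain $\mathsf T'$ from $\mathsf T_N$ by replacing the copy of $\mathsf T_k$ immediately below the root by a copy of $\mathsf T_l$. The full run on $\mathsf T'$ does not remove the root.*

*Proof.* (1) In $Y^{2n}$, the leaves are the tokens of level $n$, and every node has phase $n$. Among the nodes with children, only the tokens of level $n+1$ are ready, because only they are ripe and there are no $(n+1)$-leaves. So exactly the marked tokens of level $n$ are removed.

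In $Y^{2n+1}$, the leaves are the remaining tokens of levels $n$ and $n+1$. Every other node has leaf children of both levels (for $Y_N(f)$ we assume $n<N$), and so has phase $n$. Each such token still has its marked child. Each cell satisfies (C) because $f$ is a tiling, and $v_0$ satisfies (M) if $f$ is recurrent. So all these nodes are $n$-ready, and exactly the tokens of level $n$ are removed.

(2) The case $N=0$ is clear. Otherwise the same computation leads to stage $2(N-1)$, where the root is ripe and has one child. The next two steps remove the child and the root.

(3) The same computation leads to stage $2(k-1)$. There every node has phase $k-1$, and each child of the root has level $k-1$ or level greater than $k$.

Suppose that the root acts again, and consider the first such step. Up to that step the root has phase $k-1$ by Lemma 16(2), so its children make no $k$-action. Hence every child of level greater than $k$ retains its own child of level $k$, and is not a leaf. So the root is not ripe and has no $k$-leaf child, contrary to (T). Thus the root never becomes a leaf. ∎

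### 4.3 Undefinability and undecidability

From now on, assume that $G$ contains distinct agents $a$ and $b$.

Choose finitely many letters, and decode each of their valuations as exactly one *sort*, with every sort occurring. The sorts are:

- the possible labels of a node in Definition 14;
- two *port* sorts $\mathit{src}_e$ and $\mathit{tgt}_e$ for each of the two kinds $e$ of edge;
- the sort $\mathit{alarm}$.

For an S5 model $M$, the nodes of the graph $\mathrm{Gr}(M)$ are the states whose sort is a node label. There is an $e$-edge from $u$ to $v$ iff their labels permit one and $uR_asR_bs'R_av$ for some $s$ of sort $\mathit{src}_e$ and some $s'$ of sort $\mathit{tgt}_e$. If $S$ contains all ports, then $\mathrm{Gr}(S)$ is the subgraph of $\mathrm{Gr}(M)$ induced by the nodes in $S$.

**Lemma 21 (Encoding).** *From the tiling system one can compute a formula $\mathit{rem}\in\mathcal L$ of modal depth at most 12 that, in every S5 model $M$, holds exactly at the removable nodes of $\mathrm{Gr}(M)$. Every graph $Y$ equals $\mathrm{Gr}(M(Y))$ for an S5 model $M(Y)$, which is finite if $Y$ is finite.*

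*Proof.* The diamond of the $e$-edges is
$$\chi\mapsto\Diamond_a\bigl(\mathit{src}_e\land\Diamond_b(\mathit{tgt}_e\land\Diamond_a\chi)\bigr),$$
with propositional tests for the labels of the two endpoints. Since $R_a$ and $R_b$ are symmetric, exchanging $\mathit{src}_e$ and $\mathit{tgt}_e$ gives the diamond of the converse relation. In terms of these diamonds, being a leaf has depth 1, phases and ripeness have depth 2, readiness has depth 3, and removability has depth 4.

To obtain $M(Y)$, add for each edge a source port and a target port, which together form a $b$-class. The $a$-class of a node consists of the node, the source ports of its outgoing edges, and the target ports of its incoming edges. All other classes of all agents are singletons. ∎

**Theorem 22 (Undefinability).** *Let $|G|\ge2$. There is a formula $\varphi\in\mathcal L$ that is order independent over S5, such that no MSO formula defines $U_\varphi^\infty(M)$ in all finite S5 models $M$.*

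*Proof.* Take any tiling system and put $\varphi=\lnot\mathit{rem}$. The $\varphi$-runs on $M$ remove only nodes, and correspond exactly to the runs of the rule on $\mathrm{Gr}(M)$. So $\varphi$ is order independent by Lemma 17.

Suppose that an MSO formula defines the limit in finite S5 models. For a finite tree $Y$ of tokens, $M(Y)$ is uniformly interpretable in three copies of $Y$, since each non-root node supplies the two ports of its incoming edge. MSO formulas translate back along such interpretations (Courcelle and Engelfriet, 2012). So some MSO sentence, say of quantifier rank $q$, holds in $Y$ iff the root of $Y$ survives the full run.

There are finitely many MSO types of rank $q$. Choose $1\le k<l$ such that the rooted trees $\mathsf T_k$ and $\mathsf T_l$ have the same type, and put $N=l+2$. Replacing a subtree by one of the same type preserves the type of the whole tree. Hence the sentence does not distinguish $\mathsf T_N$ from $\mathsf T'$, contrary to Lemma 20(2) and (3). ∎

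Least and greatest fixed points of MSO-definable monotone operators on sets, or on tuples of sets, are MSO-definable. So none of them gives this limit, and neither does any formula of the $\mu$-calculus.

**Theorem 23 (Undecidability over S5).** *Let $|G|\ge2$. The following problems are $\Pi^1_1$-hard, already for formulas of $\mathcal L$ of modal depth at most 12:*

1. *Given $\varphi$, is $\varphi$ order independent over S5?*
2. *Given $\varphi_1$ and $\varphi_2$, does $(U_{\varphi_2}\circ U_{\varphi_1})^\infty=(U_{\varphi_1}\circ U_{\varphi_2})^\infty$ hold on all S5 models?*

*Proof.* Given a tiling system, use the diamonds from Lemma 21 to define
$$\begin{aligned}
\mathit{ring}&:=\mathit{alarm}\land\Diamond_a(\text{marked cell having a child with tile }t_0),\\
\mathit{odd}&:=\Diamond_a(\text{cell having leaf children of two different colours}),\\
\varphi_1&:=\lnot\mathit{rem}\land\lnot(\mathit{ring}\land\mathit{odd}),\\
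\varphi_2&:=\lnot\mathit{rem}\land\lnot(\mathit{ring}\land\lnot\mathit{odd}).
\end{aligned}$$
Then $\varphi_1,\varphi_2$ is a splitting of $\varphi:=\lnot\mathit{rem}\land\lnot\mathit{ring}$. We show that both questions have a positive answer iff there is no recurrent tiling.

*Suppose that there is no recurrent tiling.* A $\varphi$-run on an S5 model removes no ports or cells, and induces a run of the rule on the graph. By Lemma 17, a state satisfying $\mathit{rem}$ continues to satisfy it while present. By Lemma 19, the same holds for $\mathit{ring}$. So $\varphi$ is order independent by Lemma 4. The two limits in (2) are outcomes of $\varphi$, and hence agree.

*Suppose that $f$ is a recurrent tiling.* Let $Y$ be $Y(f)$ with $v_0$ marked. Add to $M(Y)$ an alarm state $z$ in the $a$-class of $v_0$, with singleton classes for the other agents. Both $\varphi_1$ and $\varphi_2$ agree with $\lnot\mathit{rem}$ on nodes. So, by Lemma 20(1), the graph after $n$ announcements is $Y^n$ in either order. While $z$ is present, it satisfies $\mathit{ring}$ at all finite stages, and satisfies $\mathit{odd}$ exactly at the odd ones.

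If $\varphi_2$ is announced first, $z$ is removed at once. If $\varphi_1$ is announced first, then $\varphi_1$ is announced at even stages and $\varphi_2$ at odd stages, so $z$ survives every finite step. At stage $\omega$ no token remains, so the model is a fixed point containing $z$. Thus the two limits differ, and $\varphi$ is not order independent. ∎

**Corollary 24.** *Let $|G|\ge2$. There is no recursively enumerable $\Delta\subseteq\mathcal L$ such that a formula of $\mathcal L$ is order independent over S5 iff it is S5-equivalent to a member of $\Delta$. Moreover, order independence on finite S5 models does not imply order independence over S5.*

*Proof.* Equivalence over S5 is decidable, so such a set $\Delta$ would make order independence $\Sigma^0_1$. Order independence on finite models is $\Pi^0_1$, since it can be checked on each finite model. A $\Pi^1_1$-hard set belongs to neither class. ∎

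The reduction in Theorem 23 uses a limit stage. With common knowledge, an alarm can instead detect that the run of the rule has stopped.

**Theorem 25 (Finite models).** *Let $|G|\ge2$. For formulas of $\mathcal L_C$ with one occurrence of $C_G$, order independence on finite S5 models is $\Pi^0_1$-complete.*

*Proof.* The upper bound is as in Corollary 24. Given a Turing machine, take a radius-one cellular automaton on $\mathbb N$ that simulates it. Its initial configuration is blank except at position 0, and position 0 reaches a state $h$ iff the machine halts.

Use the standard tiling of its space-time diagram, with each row doubled. In the intended tiling, the tile at $(k,j)$ records the parity of $j$, whether $j=0$, and the states at positions $k-1,k,k+1$ at time $\lfloor j/2\rfloor$, with a boundary symbol at position $-1$. The constraints propagate the parity and the boundary information, fix the initial row, and make horizontally adjacent triples overlap. They copy the triple from an even row to the next row, and compute the new middle entry from an odd row to the next. Let $t_0$ be the intended tile at $(0,0)$, and let $E$ be the set of even tiles with middle entry $h$.

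The middle entry at $(k,2j+2)$ is determined by the middle entries of row $2j$ in columns at most $k+1$. So in any tiling of $\{(k,j):2k+j\le n\}$ with $t_0$ at the origin, all middle entries in even rows are correct. In particular, if such a tiling has a tile of $E$ at $(0,n)$, then the machine halts.

Let $\mathit{start}$ say that, for some $c$, the current node has phase $c$ and a $c$-leaf child with tile $t_0$. Put
$$\mathit{ring}':=\mathit{alarm}\land\Diamond_a\bigl((\text{cell having a child with tile in }E)\land(\mathit{start}\lor C_G\lnot\mathit{rem})\bigr)$$
and $\varphi:=\lnot\mathit{rem}\land\lnot\mathit{ring}'$.

*Suppose that the machine halts.* Let $f$ be the intended tiling, let $f(0,n)\in E$, and put $N=n+1$. Then $f(0,N)\notin E$, since $N$ is odd. Let $Y=Y_N(f)$, and add to $M(Y)$ an alarm $z$ in the $a$-class of $v_0$. Initially $z$ satisfies $\mathit{ring}'$ and can be removed. Alternatively, we can keep $z$ and run the rule up to $Y^{2N}$. Then $v_0$ has no child with tile in $E$, so $z$ is never removed. Hence $\varphi$ is not order independent on this finite model.

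*Suppose that the machine does not halt.* Let $M$ be a finite S5 model. All outcomes contain all ports, and by Lemma 17 they have the same graph $Y^*$. Let $Z$ be the set of alarms whose $a$-class contains a cell that has, in $Y^*$, a child with tile in $E$. Since $C_G\lnot\mathit{rem}$ holds throughout every outcome, no outcome meets $Z$. It remains to show that no run removes an alarm $z\notin Z$.

Suppose that $z$ satisfies $\mathit{ring}'$ at some stage of a complete run, with the cell $v$ as witness. Since $z\notin Z$, the cell $v$ subsequently loses a child with tile in $E$. So $C_G\lnot\mathit{rem}$ is false at $v$ at that stage, as otherwise the connected component of $v$ in the graph would never change. Hence $\mathit{start}$ holds at $v$.

Since $M$ is finite, it follows that $v$ acts in consecutive periods $P_0,\dots,P_n$ with $\tau(P_0)=t_0$ and $\tau(P_n)\in E$. By Lemma 18 the machine halts, a contradiction. ∎

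## 5 Conclusion

Over K, every order-independent modal announcement computes the greatest fixed point of a monotone modal rule, and order independence is EXPTIME-complete. Over S5 with at least two agents, states can synchronize their own removal. Order-independent limits then need not be MSO-definable, and order independence is $\Pi^1_1$-hard.

Three questions remain open. Is order independence on finite S5 models decidable for formulas without common knowledge? What is its exact complexity over all S5 models? What is the least modal depth at which Theorems 22 and 23 hold?
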